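\documentclass[12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\title{A threshold for Roberts' Theorem on random discrete type spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{abstract}
Roberts' Theorem says that on an unrestricted type space, every incentive compatible outcome function with at least three values is an affine maximizer. We study it on random discrete type spaces, for fixed numbers $n\ge2$ of players and $m\ge3$ of outcomes. If the type spaces are independent Poisson processes with power-law intensity and about $R^\beta$ types of norm at most $R$, the theorem almost surely holds when $\beta>1$ and fails when $\beta\le1$. If each player has $r$ independent types from a regular distribution, such as a Gaussian, consider the incentive compatible outcome functions with at least three values on a fixed ball. With high probability, their largest distance from the affine maximizers on that ball is $\exp(\Theta(\sqrt{\log r}))/r$.
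\end{abstract}

\maketitle

\section{Introduction}

A mechanism asks each player how much she values each outcome, and uses the answers to pick an outcome and charge payments. It is incentive compatible (IC) if no player can ever gain by lying. The standard examples maximize a weighted sum of the reported values. Roberts' Theorem \cite{Roberts} says that there are essentially no others when every valuation is possible. In computations, however, the set of possible valuations is discrete, and it is often a sample. This paper determines how much of Roberts' Theorem survives sampling.

We consider deterministic, dominant strategy mechanisms with quasi-linear utilities, $n\ge2$ players and $m\ge3$ outcomes. Incentives depend only on differences of values, so a type is a point $t$ of the tropical affine space $V=\R^m/\R(1,\dots,1)$. Put $t_{ab}=t_a-t_b$ and $\|t\|=\max_{a,b}t_{ab}$, and let $B(R)=\{t:\|t\|\le R\}$. The type space $\T^i$ of player $i$ is a family of points of $V$, with repetitions allowed. An outcome function is a map $g:\T=\T^1\times\dots\times\T^n\to[m]$. An \emph{affine score} is a map
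\[
\Phi(t)=\alpha_1t^1+\dots+\alpha_nt^n+\gamma,\qquad \alpha_i\ge0,\quad \sum_i\alpha_i=1,\quad\gamma\in V.
\]
We call $g$ an \emph{affine maximizer} if, for some affine score, $g(t)$ always maximizes $\Phi(t)_a$ over the outcomes $a$ in the range of $g$. As in \cite{Roberts}, weights may vanish and ties may be broken arbitrarily. We say that \emph{Roberts' Theorem holds on $\T$} if every IC outcome function on $\T$ with at least three values is an affine maximizer.

Roberts proved this for $\T^i=V$, and other proofs appear in \cite{DN,LMN09}. There are versions for auction domains under extra axioms \cite{LMN03}, for spaces of continuous valuations \cite{CMT}, and for neutral outcome functions on open cubes \cite{MS}. These arguments rely on the freedom to adjust a type in chosen directions, which a sample does not offer.

Lin and Tran \cite{LT} asked how far IC outcome functions are from affine maximizers when the type space is discrete. For two players, they proved that any IC outcome function becomes an affine maximizer once the types of one player are replaced by suitable new ones. Their theorem does not bound how far the types must move. They also asked which type spaces are determined by their IC outcome functions. We address both questions for random type spaces.

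For $0<R\le\infty$, let $\T_R$ be the set of profiles whose types all lie in $B(R)$. The \emph{defect} of $g$ on $\T_R$ is
\[
\df_R(g)=\inf_\Phi\ \sup_{t\in\T_R}\ \max_{b\in g(\T_R)}\big(\Phi(t)_b-\Phi(t)_{g(t)}\big),
\]
where $\Phi$ ranges over affine scores. Thus $g$ has small defect if it nearly maximizes a single affine score at every profile of $\T_R$.

\begin{theorem}[Finite type spaces]\label{thm:finite}
There is a constant $L=L(n,m)$ with the following property. Fix $R>0$ and probability densities $\mu_1,\dots,\mu_n$ on $V$ that are bounded away from zero on $B(LR)$ and bounded above by a multiple of $(1+\|t\|)^{-m}$. Let $\T^i$ consist of $r$ samples from $\mu_i$, all samples being independent. Let $\mathcal G$ be the set of IC outcome functions on $\T$ with at least three values on $\T_R$. With probability tending to one as $r\to\infty$,
\[
\frac{\exp\big(\frac12\sqrt{\log r}\big)}{r}\ \le\ \max_{g\in\mathcal G}\ \df_R(g)\ \le\ \frac{\exp\big(2\sqrt{\log r}\big)}{r},
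\]
and every $g\in\mathcal G$ agrees with an affine maximizer on all but a fraction $r^{-1+o(1)}$ of $\T_R$.
\end{theorem}

Gaussian densities qualify for every $R$. The margin $L$ keeps us away from the edge of the sampled region, and Roberts' Theorem is known to fail even on a solid cube \cite[Example~1]{MS}. Any $r$ points leave holes of radius at least of order $r^{-1/(m-1)}$ in $B(R)$. The defect is therefore much smaller than the spacing of the types, and its exponent does not depend on $m$ or $n$. The lower bound shows that the factor multiplying $1/r$ exceeds every power of $\log r$.

On infinite type spaces the defect can vanish altogether.

\begin{theorem}[Infinite type spaces]\label{thm:infinite}
Let $G(R)=R^\beta\exp(\tau\sqrt{\log R})$ with $\beta>0$ and $\tau\ge0$. Let $\T^1,\dots,\T^n$ be independent Poisson processes on $V$ whose intensities are within constant factors of $G(1+\|t\|)/(1+\|t\|)^{m-1}$.
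\begin{enumerate}
\item[(i)] If $\beta>1$, or if $\beta=1$ and $\tau\ge2$, then almost surely Roberts' Theorem holds on $\T$.
\item[(ii)] If $\beta<1$, or if $\beta=1$ and $\tau\le\frac12$, then almost surely Roberts' Theorem fails on $\T$.
\end{enumerate}
\end{theorem}

Here each player has about $G(R)$ types in $B(R)$. So Roberts' Theorem holds exactly, with no further axiom, on type spaces that have finitely many points in each ball and density zero in $V$. The same argument shows that arbitrarily weak noise can repair a type space on which the theorem fails. Identify $V$ with $\R^{m-1}$ by setting $t_m=0$.

\begin{corollary}\label{cor:lattice}
Roberts' Theorem fails when every $\T^i$ is the lattice $\Z^{m-1}$. It holds almost surely after the lattice points are moved by independent centered Gaussian vectors of covariance $\sigma^2I$, for any $\sigma>0$.
\end{corollary}

Finally, we obtain discrete type spaces that are determined by their IC outcome functions. Write $\IC(\T^1)$ for the set of single-player IC outcome functions on $\T^1$.

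\begin{corollary}\label{cor:determined}
Let $\T^1$ be a Poisson process as in Theorem \ref{thm:infinite}(i), or a perturbed lattice as in Corollary \ref{cor:lattice}. Almost surely, a type space $\calS^1=(q(t))_{t\in\T^1}$ satisfies $\IC(\calS^1)=\IC(\T^1)$ if and only if $q(t)=\lambda t+\gamma$ for some $\lambda>0$ and $\gamma\in V$.
\end{corollary}

Our proofs start from the device of Lin and Tran of reading the prices offered to one player as new types for another. Incentive compatibility forces the map from old types to new ones to nearly preserve the order of each difference $t_{ab}$. Our main technical result is that, on a random set, such a map is close to a dilation followed by a translation. We first prove this on average, by a counting argument of the kind used in learning theory \cite{BEHW}. We then pass to every point by an expansion argument, in the spirit of expander codes \cite{SS}. The lower bounds come from a branching construction that spreads a local error while halving it at each step.

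Related rigidity statements are known in other fields. Conlon and Gowers \cite{CG} determine when all Freiman homomorphisms on a random subset of a finite abelian group are affine. In ordinal embedding \cite{EJ,KvL}, one recovers a point set from comparisons of distances. We do not use these results.

Section \ref{sec:background} collects background and gives a first obstruction to Roberts' Theorem. Section \ref{sec:tools} contains the rigidity results and the branching construction. The theorems and corollaries are proved in Section \ref{sec:proofs}, and Section \ref{sec:summary} lists open questions.

\vskip12pt\noindent
\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, and $\one_a\in V$ for the class of the $a$-th unit vector. Volume on $V$ is Lebesgue measure on $\R^{m-1}$. Logarithms are natural. The letter $C$ and the $O(\cdot)$ notation stand for constants that depend only on $n$, $m$ and data declared to be fixed. A family is \emph{$\delta$-dense} in $B$ if every point of $B$ is within distance $\delta$ of one of its members.

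\section{Background}\label{sec:background}

\subsection{Background on mechanism design}

An outcome function $g$ is IC if and only if, for each player $i$ and each profile $t^{-i}$ of the others, there are prices $p_a$ such that $g(s,t^{-i})$ maximizes $s_a-p_a$ for every $s\in\T^i$. The maximum is over the outcomes that $i$ can attain against $t^{-i}$. See \cite{CT} for the tropical geometry of this condition. It implies \emph{weak monotonicity}:
\begin{equation}\label{eq:wmon}
g(s,t^{-i})=a\ \text{ and }\ g(s',t^{-i})=b\quad\Longrightarrow\quad s_{ab}\ge s'_{ab}.
\end{equation}
In particular,
\begin{equation}\label{eq:pad}
g(s,t^{-i})=a\ \text{ and }\ s'_{ab}>s_{ab}\text{ for all }b\ne a\quad\Longrightarrow\quad g(s',t^{-i})=a.
\end{equation}
We use two classical theorems.

\begin{theorem}[Rochet \cite{Rochet}]\label{thm:rochet}
An outcome function $g$ is IC if and only if, for all $i$, all $t^{-i}$ and all $s_1,\dots,s_l\in\T^i$, we have $\sum_{h=1}^l(s_h)_{a_ha_{h+1}}\ge0$, where $a_h=g(s_h,t^{-i})$ and $a_{l+1}=a_1$.
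\end{theorem}

\begin{theorem}[Roberts \cite{Roberts}]\label{thm:roberts}
For $m\ge3$, every IC outcome function from $V^n$ onto $[m]$ is an affine maximizer.
\end{theorem}

\subsection{Random type spaces}

Our upper bounds need only one property of the randomness.

\begin{definition}
A random family $X$ is \emph{$\rho$-thick} on a set $B$ if every measurable $U\subseteq B$ is missed by $X$ with probability at most $\exp(-\rho\vol U)$.
\end{definition}

\begin{example}\label{ex:thick}
A Poisson process with intensity at least $\rho$ on $B$ is $\rho$-thick on $B$. So is a family of independent points whose densities sum to at least $\rho$ on $B$, because $1-x\le\exp(-x)$. The perturbed lattice of Corollary \ref{cor:lattice} is thus $\rho$-thick on all of $V$ for some $\rho>0$, since the sum of its densities is periodic, continuous and positive.
\end{example}

Suppose that $X$ is $\rho$-thick on $B(R)$. Then $X/R$ is $R^{m-1}\rho$-thick on $B(1)$. Thickness also survives deleting the coordinates outside a nonempty set $A\subseteq[m]$. Indeed, this maps $B(R)$ onto the ball of radius $R$ in the smaller space, with fibers of volume at least $R^{m-|A|}$. So the image of $X\cap B(R)$ is $R^{m-|A|}\rho$-thick on that ball.

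\subsection{Type spaces with gaps}

Call a type space \emph{wide} if, for every outcome $a$ and every $M$, it contains a type with $t_{ab}>M$ for all $b\ne a$.

\begin{lemma}\label{lem:gap}
Let every $\T^i$ be wide, and let $s,s'\in\T^1$ satisfy $s_{12}<s'_{12}$. Suppose that for each outcome $c\ge3$, the set $\{t_{c2}:t\in\T^1\}$ misses open intervals of length $s'_{12}-s_{12}$ arbitrarily far to the right. Then Roberts' Theorem fails on $\T$.
\end{lemma}

\begin{proof}
Put $\theta_0=s_{12}$ and $\theta_1=s'_{12}$. For $c\ge3$, choose $p_c$ so that $t_{c2}-p_c\notin(\theta_0,\theta_1)$ for all $t\in\T^1$, and so large that $t_{c2}-p_c\le\theta_0$ for $t=s,s'$. Offer player $1$ the prices $(0,-\theta,p_3,\dots,p_m)$, where $\theta=\theta_1$ if $t^2_{21}>0$ and $\theta=\theta_0$ otherwise.

We let $g$ select a best outcome for player $1$ as follows. If $t^1_{c2}-p_c\ge\theta_1$ for some $c\ge3$, then some outcome other than $2$ is best for both values of $\theta$. We select one, depending only on $t^1$. Otherwise $2$ is at least as good as every $c\ge3$ for both values of $\theta$. Then we select $2$ if $t^1_{12}<\theta_0$, and $1$ if $t^1_{12}>\theta_1$. In the remaining case, which includes $s$ and $s'$, we select $2$ if $t^2_{21}>0$ and $1$ otherwise.

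For fixed $t^1$, player $2$ either has no influence or receives her favorite of $1$ and $2$. The remaining players have no influence. So $g$ is IC, and it is onto because $\T^1$ is wide.

Suppose that $g$ maximizes an affine score. Outcome $3$ never occurs when $t^1=s$, so wideness forces $\alpha_j=0$ for $j\ge2$. Outcomes $1$ and $2$ both occur when $t^1=s$, and also when $t^1=s'$. Hence $s_{12}=-\gamma_{12}=s'_{12}$, a contradiction.
\end{proof}

\section{Rigid and flexible type spaces}\label{sec:tools}

Propositions \ref{prop:single} and \ref{prop:multi} below give our upper bounds, and Section \ref{sec:flex} gives the lower bounds. For the former we fix $c_0>0$, let $\rho\to\infty$, and put
\[
K=\exp\big(\sqrt{\log\rho}\big),\qquad N=\lfloor\rho/K\rfloor,\qquad\eps_\rho=K^{1.7}/\rho.
\]
There, ``with high probability'' means with probability $1-o(1)$, uniformly over the random families in question.

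\subsection{Single-player case}

The differences $t_{ab},t_{bc},t_{ca}$ sum to zero. We therefore work on the hexagon
\[
H=\{x\in[-1,1]^3:x_1+x_2+x_3=0\},
\]
with area element $dx_1\,dx_2$. For a triple $f=(f_1,f_2,f_3)$ of functions in $L^1[-1,1]$, put $\|f\|_1=\sum_e\|f_e\|_1$, and define $Df(x)=\sum_ef_e(x_e)$ on $H$. Let $\mathcal A$ be the space of triples $f_e(\xi)=\lambda\xi+\gamma_e$ with $\gamma_1+\gamma_2+\gamma_3=0$. We need the following stability property of Pexider's equation $Df=0$.

\begin{lemma}\label{lem:L1}
Every triple $f$ is within $L^1$ distance $C\|Df\|_{L^1(H)}$ of $\mathcal A$.
\end{lemma}

\begin{proof}
Otherwise there is a bounded sequence of triples at distance $1$ from $\mathcal A$ with $Df\to0$. When $x_1=\xi$ is fixed, both $x_2$ and $x_3$ range over the interval $J(\xi)=[-1,1]\cap[-1-\xi,1-\xi]$, of length $2-|\xi|\ge1$. Averaging over this segment shows that $f_1$ differs by at most $\|Df\|_{L^1(H)}$, in $L^1$, from
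\[
\xi\mapsto-\frac1{2-|\xi|}\int_{J(\xi)}(f_2+f_3).
\]
These functions are uniformly bounded and have uniformly bounded variation. The same holds for $f_2$ and $f_3$. By Helly's selection theorem, a subsequence converges in $L^1$ to a triple $f$ at distance $1$ from $\mathcal A$ with $Df=0$.

Applying $\partial^2/\partial x_1\partial x_2$ in the sense of distributions gives $f_3''=0$ on $(-1,1)$. By symmetry all $f_e$ are affine. Then $Df=0$ forces $f\in\mathcal A$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:single}
Let $X_0$ be a random family in $H$ that is $c_0\rho$-thick on $H$. With high probability, the following holds for every family $X\supseteq X_0$ in $H$ and every map $y:X\to H$ such that
\begin{equation}\label{eq:order}
x_e>x'_e\quad\Longrightarrow\quad y_e(x)\ge y_e(x')-1/N\qquad(x,x'\in X,\ e=1,2,3).
\end{equation}
There are real numbers $\lambda,\gamma_1,\gamma_2,\gamma_3$ such that $|y_e(x)-\lambda x_e-\gamma_e|\le\eps_\rho$ whenever $x\in X$ and $|x_e|\le\frac12$.
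\end{proposition}

\begin{proof}
Cut each of the three coordinate intervals $[-1,1]$ into $2N$ intervals of length $1/N$, called \emph{bins}. Denote the $j$-th bin on axis $e$ by $(e,j)$. It is \emph{outer} if $j\in\{1,2N\}$ and \emph{inner} otherwise. A point $x\in H$ \emph{visits} the three bins $v_e(x)=(e,j_e(x))$ that contain its coordinates. The points visiting a given bin have area at most $2/N$.

\smallskip\noindent\emph{Step 1: two properties of $X_0$.}
A \emph{staircase} $F$ is a triple of nondecreasing sequences $F_e(0),\dots,F_e(2N)$ in $[-1,1]\cap\frac1N\Z$. Let $U_F$ be the set of $x\in H$ that violate
\begin{equation}\label{eq:stair}
\sum_eF_e(j_e(x)-1)-\frac6N\ \le\ 0\ \le\ \sum_eF_e(j_e(x)).
\end{equation}
Put $\Lambda=K/(\log\rho)^2$. We claim that the following hold with high probability.
\begin{enumerate}
\item[(P1)] $X_0$ meets every $U_F$ whose area is at least $10/(c_0K)$.
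\item[(P2)] Let $S\ne\emptyset$ and $S'$ be sets of bins with $|S'|\le\min(N/4,\Lambda|S|)$. Then some $x\in X_0$ visits a bin of $S$, while its other two bins are inner and not in $S'$.
\end{enumerate}
There are at most $2^{12N+3}$ staircases, so (P1) fails with probability at most $2^{12N+3}\exp(-10N)=o(1)$.

For (P2), choose an axis $e$ carrying at least a third of $S$. Each segment of $H$ on which $x_e$ is constant has length at least $1$, measured in either remaining coordinate. The forbidden bins on the other two axes remove length at most $(|S'|+4)/N\le\frac12$. So the admissible points have area at least $|S|/(6N)$, and are missed with probability at most $\exp(-c_0K|S|/6)$. There are at most $(6N+1)^{(1+\Lambda)s}=\exp(o(K)s)$ pairs with $|S|=s$. A union bound over $s\ge1$ proves the claim.

From now on assume (P1) and (P2). They pass to $X$, and (P2) implies that every bin is visited.

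\smallskip\noindent\emph{Step 2: the average error is small.}
Let $F_e(0)=-1$. For $j\ge1$, let $F_e(j)$ be $\sup\{y_e(x):x\in X,\ j_e(x)\le j\}$, rounded up to a multiple of $1/N$. By \eqref{eq:order}, every $x\in X$ visiting $(e,j)$ satisfies
\begin{equation}\label{eq:sandwich}
F_e(j-1)-2/N\le y_e(x)\le F_e(j).
\end{equation}
Since $\sum_ey_e(x)=0$, the family $X$ misses $U_F$. By (P1), the area of $U_F$ is $O(1/K)$.

Let $f_e$ be the step function equal to $F_e(j)$ on the bin $(e,j)$. By Lemma \ref{lem:L1}, there are $\lambda$ and $\gamma_e$ with $\sum_e\gamma_e=0$ such that $\psi_e(\xi)=f_e(\xi)-\lambda\xi-\gamma_e$ satisfies $\|\psi\|_1\le C\|Df\|_{L^1(H)}$. As $|f_e|\le1$, the numbers $\lambda$ and $\gamma_e$ are $O(1)$. Define the errors
\[
\delta_e(x)=y_e(x)-\lambda x_e-\gamma_e,\qquad\text{so that}\quad\delta_1(x)+\delta_2(x)+\delta_3(x)=0.
\]
For a bin $v=(e,j)$, put
\[
M(v)=\sup\{|\delta_e(x)|:x\in X\text{ visits }v\},\qquad\Delta(v)=F_e(j)-F_e(j-1).
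\]
Then $M(v)=O(1)$ and $\sum_v\Delta(v)\le6$. Let $E$ be the maximum of $M(v)$ over inner bins. It suffices to show $E\le\eps_\rho$, and we may assume $E>0$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:compare}
\big|M(v)-|\psi_e(\xi)|\big|\le\Delta(v)+O(1/N)\qquad\text{for all }\xi\text{ in the bin }v.
\end{equation}

Outside $U_F$, \eqref{eq:stair} gives $|Df(x)|\le6/N+\sum_e\Delta(v_e(x))$. On $U_F$ we use $Df=D\psi$ and \eqref{eq:compare}, which give
\[
|Df(x)|\le\sum_e\big(M(v_e(x))+\Delta(v_e(x))\big)+O(1/N).
\]
On integrating, the terms $\Delta$ and the six outer bins contribute $O(1/N)$. Hence $\|Df\|_{L^1(H)}=O(1/N+E/K)$. Using \eqref{eq:compare} again,
\begin{equation}\label{eq:average}
\frac1N\sum_vM(v)=O\Big(\frac1N+\frac EK\Big).
\end{equation}

\smallskip\noindent\emph{Step 3: a large error spreads.}
Put $\omega=(1+2|\lambda|)/N$, $\theta_0=E/2$ and $\theta_{i+1}=(\theta_i-\omega)/2$, so that $\theta_i\ge2^{-i-1}E-\omega$. Let $S_i$ be the set of inner bins with $M(v)>\theta_i$. Let $Y_i$ be the set of bins $(e,j)$ in which \emph{every} visiting point of $X$ has $|\delta_e|>\theta_i-\omega$.

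Suppose that $x\in X$ visits an inner bin $(e,j)$. If $\delta_e(x)>\theta_i$, then $(e,j+1)\in Y_i$ by \eqref{eq:order}. If $\delta_e(x)<-\theta_i$, then $(e,j-1)\in Y_i$. Therefore $|Y_i|\ge|S_i|/2$.

The three errors at a point sum to zero. So a point visiting a bin of $Y_i$ has error larger than $\theta_{i+1}$, in absolute value, in one of its other two bins. That bin is outer or belongs to $S_{i+1}$. If $S_i\ne\emptyset$, then (P2) with $S=Y_i$ and $S'=S_{i+1}$ gives
\[
|S_{i+1}|>\min\big(N/4,\ \Lambda|S_i|/2\big).
\]
Since $S_0\ne\emptyset$, we get $|S_k|\ge N/4$ for $k=\lceil\log N/\log(\Lambda/2)\rceil$. The left side of \eqref{eq:average} is then at least $\theta_k/4$, and so
\[
2^{-k}E=O(1/N+E/K).
\]
Now $k\le(1+o(1))\log K$, whence $2^k\le K^{\log2+o(1)}=o(K)$. The term $E/K$ can be absorbed on the left. This leaves $E=O(2^k/N)$, which is at most $\eps_\rho$ for large $\rho$ because $1+\log2<1.7$.
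\end{proof}

\subsection{Multi-player case}

To apply Proposition \ref{prop:single}, we need a player whose prices stay bounded. The next lemma is our only use of Theorem \ref{thm:roberts}.

\begin{lemma}\label{lem:pivot}
There is an integer $L_0=L_0(n,m)\ge2$ with the following property. Let each $\T^i$ be $(1/L_0)$-dense in $B(L_0)$, and let $g$ be IC with $g(\T_1)=[m]$. Then there is a player $i$ such that $g(\cdot,t^{-i})$ takes all $m$ values on $\T^i\cap B(L_0)$ whenever the types in $t^{-i}$ lie in $B(2)$.
\end{lemma}

\begin{proof}
Suppose that for each $k\ge2$ there is a counterexample $g_k$ with $L_0=k$. Choose maps $\pi_k^i$ from $V$ to its $i$-th type space that move points of $B(k)$ by at most $1/k$. Fix a nonprincipal ultrafilter. For $z\in V^n$, let $g_\infty(z)$ be the limit along it of $g_k(\pi^1_kz^1,\dots,\pi^n_kz^n)$.

The inequalities of Theorem \ref{thm:rochet} pass to the limit, so $g_\infty$ is IC. Applying \eqref{eq:pad} to $g_k$ one player at a time shows that $g_\infty(2\one_a,\dots,2\one_a)=a$. By Theorem \ref{thm:roberts}, $g_\infty$ is an affine maximizer. Choose $i$ with $\alpha_i>0$.

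For a large enough $M$ and every $a$, the outcome of $g_\infty$ is $a$ at the profile with $z^i=M\one_a$ and $z^j=-3\one_a$ for $j\ne i$. So there are arbitrarily large $k$ for which $g_k$ has these outcomes at all $m$ rounded profiles. By \eqref{eq:pad}, the outcomes do not change when the players $j\ne i$ switch to any types in $B(2)$. For large $k$ this contradicts the choice of $g_k$.
\end{proof}

\begin{proposition}\label{prop:multi}
There is a constant $L=L(n,m)$ with the following property. Let each $\T^i$ be $c_0\rho$-thick on $B(L)$, with no independence assumed. With high probability, for all type spaces $\calS^i\supseteq\T^i$, every IC outcome function $g$ on $\calS=\calS^1\times\dots\times\calS^n$ with at least three values on $\calS_1$ has $\df_1(g)=O(\eps_\rho)$.
\end{proposition}

\begin{proof}
We first treat those $g$ with $g(\calS_1)=[m]$, using only thickness on $B(3L_0)$. Put $\eta=L_0/N$. With high probability, each $\T^i$ has the following properties, which pass to $\calS^i$.
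\begin{enumerate}
\item[(a)] $\T^i$ is $(1/L_0)$-dense in $B(L_0)$, and $\T^i\cap B(1)$ is $\frac1{20}$-dense in $B(1)$.
\item[(b)] For all $a\ne b$ and every open interval $J\subseteq[-L_0,L_0]$ of length $\eta$, some $s\in\T^i$ has $s_{ab}\in J$ and $s_{bc}>L_0$ for all $c\ne a,b$.
\item[(c)] For each $c\ge3$, the conclusion of Proposition \ref{prop:single} holds for the family of points $\frac12(t_{12},t_{2c},t_{c1})$ with $t\in\T^i\cap B(2)$.
\end{enumerate}
Indeed, (a) asks $\T^i$ to meet finitely many fixed open sets. For (b) it suffices to meet $O(N)$ subsets of $B(3L_0)$, each of volume at least $\eta/3$, and $\rho\eta\ge K$. Property (c) holds because thickness survives deleting coordinates.

\smallskip\noindent\emph{Step 1: prices preserve order.}
Relabel so that Lemma \ref{lem:pivot} gives player $1$. Let $u=(u^2,\dots,u^n)$ be a profile of the others with types in $B(2)$, and let $q(u)\in V$ be minus the price vector offered to player $1$. Then $g(s,u)$ maximizes $s+q(u)$ over all outcomes. Each outcome is chosen by some type in $B(L_0)$, so $\|q(u)\|\le L_0$. For $n=2$, the vectors $q(u)$ are the new types of \cite{LT}.

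Let $u$ and $u'$ differ only in the type of player $j$, which is $t$ in $u$ and $t'$ in $u'$. We claim that
\begin{equation}\label{eq:qorder}
t_{ab}>t'_{ab}\quad\Longrightarrow\quad q(u)_{ab}\ge q(u')_{ab}-\eta.
\end{equation}
If the conclusion fails, (b) gives $s\in\calS^1$ with $-q(u')_{ab}<s_{ab}<-q(u)_{ab}$ and $s_{bc}>L_0$ for $c\ne a,b$. Then $g(s,u')=a$ and $g(s,u)=b$. By \eqref{eq:wmon} for player $j$, we get $t'_{ab}\ge t_{ab}$. This proves the claim.

\smallskip\noindent\emph{Step 2: prices are nearly affine in each type.}
Fix all types in $u$ except $u^j=t$. By \eqref{eq:qorder}, we may apply (c) to
\[
y=L_0^{-1}\big(q(u)_{12},\,q(u)_{2c},\,q(u)_{c1}\big).
\]
For $t\in B(1)$, it follows that $q(u)_{12}$ and $q(u)_{2c}$ are within $O(\eps_\rho)$ of affine functions of $t_{12}$ and $t_{2c}$ with a common slope. The slopes for different $c$ agree up to $O(\eps_\rho)$, since each describes $q(u)_{12}$ and, by (a), $t_{12}$ takes values at least $1$ apart.

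From now on all types lie in $B(1)$. We have found numbers $\lambda_j(u)$, not depending on $u^j$, such that
\begin{equation}\label{eq:separate}
q(u)-q(u')=\lambda_j(u)\,(u^j-u'^j)+O(\eps_\rho)
\end{equation}
whenever $u$ and $u'$ differ only in coordinate $j$. By \eqref{eq:qorder} and (a), $\lambda_j(u)\ge-O(\eps_\rho)$, so we may take $\lambda_j(u)\ge0$.

\smallskip\noindent\emph{Step 3: the slopes are nearly constant.}
Let $j,k\ge2$ be distinct. Let $u^j$ range over $\{t,t'\}$ and $u^k$ over $\{v,v'\}$, with the other types fixed. Computing the mixed difference of $q$ in two ways from \eqref{eq:separate} gives
\[
\big(\lambda_j(v)-\lambda_j(v')\big)(t-t')=\big(\lambda_k(t)-\lambda_k(t')\big)(v-v')+O(\eps_\rho).
\]
Since $m\ge3$, any line through the origin is at distance at least $\frac14$ from $\one_1$ or from $\one_2$. By (a), given $v$ and $v'$, we can choose $t$ and $t'$ so that $t-t'$ is at distance at least $\frac1{10}$ from $\R(v-v')$. Hence $\lambda_j(v)-\lambda_j(v')=O(\eps_\rho)$.

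Changing one type at a time, we see that $\lambda_j(u)$ is within $O(\eps_\rho)$ of a constant $\lambda_j\ge0$. Telescoping \eqref{eq:separate} gives
\[
q(u)=\lambda_2u^2+\dots+\lambda_nu^n+\gamma+O(\eps_\rho).
\]
Thus $g(s,u)$ maximizes $s+\sum_j\lambda_ju^j+\gamma$ up to $O(\eps_\rho)$. Dividing by $1+\sum_j\lambda_j\ge1$ yields $\df_1(g)=O(\eps_\rho)$.

\smallskip\noindent\emph{Step 4: smaller ranges.}
Let $L_1$ be the largest of the numbers $3L_0(n,m')$ for $3\le m'\le m$. Put $R_h=L_1^h$ and $L=R_{m-2}$. For $0\le h\le m-3$ and $A\subseteq[m]$ with $|A|\ge3$, take $\T^i\cap B(R_{h+1})$, delete the coordinates outside $A$, and divide by $R_h$. The result is $c_0\rho$-thick on the ball of radius $L_1$. With high probability, the case already proved applies to all of these finitely many type spaces.

The sets $g(\calS_{R_h})$ increase with $h$ and have between $3$ and $m$ elements. So $g(\calS_{R_h})=g(\calS_{R_{h+1}})=A$ for some $h\le m-3$ and some $A$. The restriction of $g$ to $\calS_{R_{h+1}}$ is IC with outcome set $A$. After the projection and rescaling above, it takes all its values on the unit ball. The case already proved gives $\df_1(g)=O(R_h\eps_\rho)=O(\eps_\rho)$.
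\end{proof}

\subsection{Outcome functions with large defect}\label{sec:flex}

We now deform the two-player rule that maximizes $t^1+t^2$. We bend the boundary between outcomes $1$ and $2$ by an amount of order $w$. Each type affected by this forces a bend of half the size in other boundaries, and so on.

Fix $w>0$ and put $w_k=2^{-k}w$. Let $Z$ be the disjoint union of $\T^2$ and $-\T^1$. A \emph{direction} is a pair $e=ab$ with $a<b$. A \emph{chain} of length $k\ge0$ is a sequence
\[
\kappa=(e_0,z_1,e_1,\dots,z_k,e_k)
\]
of directions and distinct members of $Z$ such that $e_0=12$ and, with $z_0=0$,
\begin{equation}\label{eq:chain}
e_i\ne e_{i-1}\quad\text{and}\quad|(z_i-z_{i-1})_{e_{i-1}}|\le w_{i-1}\qquad(1\le i\le k).
\end{equation}
Its \emph{direction} is $e_k$, its \emph{center} is $x(\kappa)=(z_k)_{e_k}$, and its \emph{interval} is $I(\kappa)=[x(\kappa)-w_k,x(\kappa)+w_k]$. Two distinct chains \emph{collide} if they have the same direction and their intervals meet.

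\begin{lemma}\label{lem:bend}
Suppose that no two chains collide. Then there are a map $t\mapsto t^*$ from $\T^2$ to $V$ and an increasing bijection $h$ of $\R$ with
\begin{equation}\label{eq:star}
\|t^*-t\|\le w/2,\qquad t^*_{12}=h(t_{12}),\qquad h(\pm w)=\pm w,\qquad h(0)=w/2,
\end{equation}
such that the outcome function selecting the least maximizer of $t^1+(t^2)^*$ is IC.
\end{lemma}

\begin{proof}
Call a chain $\kappa$ of direction $e$ a \emph{parent} of $z\in Z$ if $z$ does not occur in $\kappa$ and $z_e\in I(\kappa)$. In that case $(\kappa,z,e')$ is a chain with center $z_{e'}$ for each $e'\ne e$. A second parent would collide with $\kappa$ or with one of these chains, so parents are unique. A point that occurs in a chain has a parent. Hence a point without a parent lies in no chain's interval in any direction.

We construct increasing bijections $h_e$ of $\R$ and points $z^*$ such that, for all directions $e$,
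\begin{equation}\label{eq:consistent}
z^*_e=h_e(z_e)\quad(z\in\T^2),\qquad z^*_e=h_e^{-1}(z_e)\quad(z\in-\T^1).
\end{equation}
Outside the intervals of direction $e$, let $h_e$ be the identity. Put $z^*=z$ if $z$ has no parent. We define $h_e$ on the intervals by induction on length. It will map the interval of a chain of length $k$ onto itself and move points by at most $w_k/2$. The same then holds for $h_e^{-1}$.

On $[-w,w]$, let $h_{12}$ fix the endpoints, send $0$ to $w/2$, and be linear on each half. Suppose that $z\in\T^2$ has a parent $\kappa$ of length $k$ and direction $ab$. Put
\[
d=h_{ab}(z_{ab})-z_{ab},\qquad z^*=z+\tfrac d2(\one_a-\one_b).
\]
Then $z^*_{ab}=h_{ab}(z_{ab})$, and $|z^*_{e'}-z_{e'}|\le|d|/2\le w_{k+1}/2$ for $e'\ne ab$. On the interval of $(\kappa,z,e')$, let $h_{e'}$ fix the endpoints, send $z_{e'}$ to $z^*_{e'}$, and be linear on each half. For $z\in-\T^1$, do the same with the inverse maps. The intervals of each direction are disjoint, so this defines the $h_e$ and gives \eqref{eq:consistent}. It also gives \eqref{eq:star} with $h=h_{12}$.

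For $s\in\T^1$ and $t\in\T^2$, the numbers
\[
(s+t^*)_e=h_e(t_e)+s_e\qquad\text{and}\qquad\big(t-(-s)^*\big)_e=t_e-h_e^{-1}(-s_e)
\]
have the same sign for every $e$. So $s+t^*$ and $t-(-s)^*$ have the same maximizers. The selected outcome is therefore best for player $1$ at the prices $-t^*$, and best for player $2$ at the prices $(-s)^*$. The other players have no influence.
\end{proof}

\begin{lemma}\label{lem:detect}
Let $g$ select the least maximizer of $t^1+(t^2)^*$, where \eqref{eq:star} holds with $h$ increasing. Let $0<\eta\le w$ and $R\le\infty$. Suppose that for every open interval $J\subseteq[-2w,2w]$ of length $\eta$, each $\T^i\cap B(R)$ contains a type with $t_{12}\in J$ and $t_{2c}>w$ for all $c\ge3$. Then $\df_R(g)\ge w/8-\eta$.
\end{lemma}

\begin{proof}
At profiles made of such types, the outcome is $1$ or $2$. Choose two profiles $P_\pm$ for which the entries of $(t^1_{12},\dots,t^n_{12})$ lie below those of $(\mp w,\pm w,w,\dots,w)$, by less than $\eta$. Choose a profile $P_0$ for which they lie above those of $(-w/2,0,\dots,0)$, by less than $\eta$. By \eqref{eq:star}, $g(P_\pm)=2$ and $g(P_0)=1$.

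If $g$ maximizes $\Phi$ up to $\eps$, then $\Phi(P_\pm)_{12}\le\eps$ and $\Phi(P_0)_{12}\ge-\eps$. Subtracting, and choosing the better sign, gives
\[
w\Big(|\alpha_2-\alpha_1|+\frac{\alpha_1}2+\sum_{j\ge3}\alpha_j\Big)\le2\eps+2\eta.
\]
The bracket is at least $\frac14$, because $1\le|\alpha_2-\alpha_1|+2\alpha_1+\sum_{j\ge3}\alpha_j$.
\end{proof}

To bound the chance of a collision we use the multivariate Mecke formula \cite[Theorem~4.4]{LP}. For a Poisson process with intensity measure $\nu$, it says that the expected sum of a nonnegative function over $k$-tuples of distinct points is its integral against $\nu^{\otimes k}$.

\begin{lemma}\label{lem:collide}
Let $Z$ be a Poisson process with intensity measure $\nu$. Suppose that $W:\R\to(0,1]$ and numbers $\zeta$, $a_0=1,a_1,a_2,\dots$ satisfy the following.
\begin{enumerate}
\item[(a)] For all $e\ne e'$ and $x,x'\in\R$,
\[
\nu\{z:|z_e-x|\le2w,\ |z_{e'}-x'|\le2w\}\le\zeta\,W(x)W(x').
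\]
\item[(b)] For all $k\ge1$, all $z_0\in V$ and all directions $e_0$,
\[
\sum_{e_1,\dots,e_k}\int W\big((z_k)_{e_k}\big)\,d\nu(z_1)\cdots d\nu(z_k)\le a_k,
\]
where the sum and the integral are restricted by \eqref{eq:chain}.
\end{enumerate}
Then the probability that some two chains collide is at most $m^2\zeta\big(\sum_k(k+1)a_k\big)^2$.
\end{lemma}

\begin{proof}
Take colliding chains $\kappa,\kappa'$ of lengths $k\ge k'$ with $k+k'$ minimal. Then $k\ge1$. Write $\kappa_i$ for the initial subchain of $\kappa$ of length $i$.

Suppose that the chains share a point $z=z_i=z'_j$, and that $\kappa_{i-1}\ne\kappa'_{j-1}$. If these two subchains have the same direction, they collide. Otherwise $(\kappa_{i-1},z,e'_{j-1})$ collides with $\kappa'_{j-1}$. Both cases contradict minimality. So $\kappa$ and $\kappa'$ agree up to some $z_i$, with $i\ge0$, and all their later points are distinct. We have $i<k$, since otherwise $\kappa=\kappa'$.

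We bound the expected number of such pairs by the Mecke formula. The point $z_k$ lies within $w$ of $x(\kappa_{k-1})$ in direction $e_{k-1}$, and within $2w$ of $x(\kappa')$ in the direction of $\kappa'$, which is different. By (a), integrating over $z_k$ gives at most $\zeta W(x(\kappa_{k-1}))W(x(\kappa'))$. Next, sum and integrate over the part of $\kappa'$ after $z_i$. Its widths are no larger than those in (b), so this gives at most $m^2\sum_la_l$. Finally $\kappa_{k-1}$ contributes at most $a_{k-1}$, and there are $k$ choices of $i$. Summing over $k$ proves the lemma.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:finite}}

Take $L$ from Proposition \ref{prop:multi}. By Example \ref{ex:thick}, each $\T^i/R$ is $c_0r$-thick on $B(L)$ for a fixed $c_0>0$. So with high probability all $g\in\mathcal G$ have $\df_R(g)=O(\eps_r)$. For large $r$ this is less than $\eps:=\exp(2\sqrt{\log r})/r$, which proves the upper bound.

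The decay of $\mu_i$ implies that $t_e$, and $(t_e,t_{e'})$ for $e\ne e'$, have bounded densities. By Chernoff's inequality and a union bound, the following hold with high probability. Each $\T^i\cap B(R)$ has at least $r/C$ members, and only $O(r\eps)$ of them have $t_e$ in any one interval of length $2n\eps$.

Given $g\in\mathcal G$, choose a score $\Phi$ that $g$ maximizes up to $\eps$ on $\T_R$, and a player $i$ with $\alpha_i\ge1/n$. Let $g'$ maximize $\Phi$ exactly over $g(\T_R)$. If $t\in\T_R$ and $g(t)\ne g'(t)$, then $|\Phi(t)_e|\le\eps$ for some $e$. For fixed $t^{-i}$, this confines $t^i_e$ to an interval of length $2n\eps$. So $g$ and $g'$ differ on a fraction $O(\eps)=r^{-1+o(1)}$ of $\T_R$.

For the lower bound, put $w=\exp(0.6\sqrt{\log r})/r$. Couple $\T^1$ and $\T^2$ with independent Poisson processes of intensities $2r\mu_1$ and $2r\mu_2$ that contain them with high probability. Form $Z$ from these processes. The bounded densities let us apply Lemma \ref{lem:collide} with
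\[
W=1,\qquad\zeta=Crw^2=r^{-1+o(1)},\qquad a_k=\prod_{i<k}Crw_i=(Crw)^k\,2^{-k(k-1)/2}.
\]
Completing the square in $k$ gives, for large $r$,
\[
\sum_k(k+1)a_k\le C\exp\Big(\frac{(\log(rw)+C)^2}{2\log2}\Big)\le r^{0.3},
\]
because $0.36/(2\log2)<0.3$. So a collision has probability at most $r^{-0.4+o(1)}$.

If there is none, restrict the outcome function of Lemma \ref{lem:bend} to $\T$, and call the resulting IC function $g$. With high probability every player has types near each point $\frac R2\one_a$, so $g$ takes all values on $\T_R$. The hypothesis of Lemma \ref{lem:detect} with $\eta=w/16$ also holds with high probability. Indeed, it asks each sample to meet boundedly many sets of probability at least $w/C$, and $rw\to\infty$. Hence $\df_R(g)\ge w/16\ge\exp(\frac12\sqrt{\log r})/r$ for large $r$. \qed

\subsection{Proof of Theorem \ref{thm:infinite}(i)}

We prove a more general statement.

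\begin{proposition}\label{prop:exact}
Suppose that, for some fixed $c_1>0$ and all large $R$, each $\T^i$ is $c_1R^{2-m}\exp(2\sqrt{\log R})$-thick on $B(R)$. Then almost surely Roberts' Theorem holds on every $\calS$ with $\calS^i\supseteq\T^i$ for all $i$.
\end{proposition}

\begin{proof}
Put $\rho=R\exp(2\sqrt{\log R})$. Each $\T^i/R$ is $c_0\rho$-thick on $B(L)$ for a fixed $c_0>0$. The probability of the event in Proposition \ref{prop:multi} tends to one as $R\to\infty$. So almost surely this event occurs for infinitely many integers $R$.

Let $g$ be IC on $\calS$, with range $A$ of size at least three. For large $R$ we have $g(\calS_R)=A$. Along the integers just found,
\[
\df_R(g)=O(R\eps_\rho)=\exp\big((-0.3+o(1))\sqrt{\log R}\big)\longrightarrow0.
\]
Choose scores $\Phi^R$ whose errors on $\calS_R$ tend to zero. For each $a\in A$, fix a profile with outcome $a$. These profiles show that the constants $\gamma^R_{ba}$ with $a,b\in A$ are bounded above, and hence bounded. Along a subsequence, these constants and the weights converge. Every profile lies in $\calS_R$ for large $R$, so $g$ exactly maximizes the limiting score over $A$.
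\end{proof}

Under the hypotheses of (i), the intensities are at least a positive multiple of $x^{2-m}\exp(2\sqrt{\log x})$, where $x=1+\|t\|$. This function is eventually decreasing, so Proposition \ref{prop:exact} applies. \qed

\subsection{Proof of Theorem \ref{thm:infinite}(ii)}

Since $\beta>0$, every open cone has infinite intensity measure, so almost surely all $\T^i$ are wide. For $j\ge0$, call $\{z:2^j\le1+\|z\|<2^{j+1}\}$ the $j$-th \emph{shell}.

Suppose first that $\beta<1$. For $c\ge3$, the numbers $t_{c2}$ with $t\in\T^1$ form a Poisson process on $\R$. Its intensity at $x$ is at most
\[
C\sum_{2^{j+1}>1+|x|}2^{-j}G(2^j),
\]
which tends to zero as $x\to\infty$. Almost surely it therefore has arbitrarily long gaps arbitrarily far to the right, and Lemma \ref{lem:gap} applies.

Now let $\beta=1$ and $0\le\tau\le\frac12$, and let $w\le\frac14$. Constants below do not depend on $w$. We apply Lemma \ref{lem:collide} with $W(x)=(1+|x|)^{-1/3}$. Put $\ell_j=\exp(\frac12\sqrt{j\log2})$. For $e\ne e'$, restrict $\nu$ to the $j$-th shell and take its image under $z\mapsto(z_e,z_{e'})$. This image has density at most $C2^{-j}\ell_j$, and is supported where $1+|z_e|$ and $1+|z_{e'}|$ are less than $2^{j+1}$.

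With $M=\max(|x|,|x'|)$, the measure in condition (a) is thus at most
\[
Cw^2\sum_{2^j\ge(1+M)/4}2^{-j}\ell_j\le Cw^2(1+M)^{-2/3}\le Cw^2\,W(x)W(x').
\]
So we may take $\zeta=Cw^2$.

For condition (b), the inequality $\frac12\sqrt u\le\frac u{4k}+\frac k4$ gives $\sum_j\ell_j2^{-j/(3k)}\le Ck\exp(k/4)$. Hence, for $0\le i<k$,
\begin{align*}
\int_{|z_e-x|\le w_i}(1+|z_{e'}|)^{-\frac{i+1}{3k}}\,d\nu(z)
&\le Cw_i\sum_{2^j\ge(1+|x|)/4}\ell_j\,2^{-\frac{j(i+1)}{3k}}\\
&\le Cw_i\,k\exp(k/4)\,(1+|x|)^{-\frac i{3k}}.
\end{align*}
Integrating over $z_k,\dots,z_1$ in turn shows that we may take
\[
a_k=(Ck)^k\exp(k^2/4)\,2^{-k(k-1)/2}\qquad(k\ge1).
\]
The series $\sum_k(k+1)a_k$ converges because $\frac14<\frac12\log2$. So a collision has probability $O(w^2)$.

If there is no collision, Lemma \ref{lem:bend} gives an IC outcome function $g$, which is onto by wideness. For any open interval $J$, consider the set of $t$ with $t_{12}\in J$ and $t_{2c}>w$ for all $c\ge3$. Since $\tau\ge0$, its intensity measure in the $j$-th shell is bounded away from zero for large $j$. So almost surely every $\T^i$ meets it, for all $J$ with rational endpoints. Lemma \ref{lem:detect} gives $\df_\infty(g)\ge w/8$, and $g$ is not an affine maximizer.

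Thus Roberts' Theorem fails with probability at least $1-O(w^2)$. Letting $w\to0$ completes the proof. \qed

\subsection{Proof of Corollaries \ref{cor:lattice} and \ref{cor:determined}}

The lattice satisfies the hypotheses of Lemma \ref{lem:gap} with $s_{12}=0$ and $s'_{12}=1$. The perturbed lattice satisfies those of Proposition \ref{prop:exact}, by Example \ref{ex:thick} and $m\ge3$. This proves Corollary \ref{cor:lattice}.

In Corollary \ref{cor:determined}, the ``if'' part follows by applying the same dilation and translation to the prices. For the converse, apply Proposition \ref{prop:exact} to two copies of $\T^1$. It shows that almost surely Roberts' Theorem holds on $V\times\T^1$.

Suppose that $\IC(\calS^1)=\IC(\T^1)$. For $z\in V$ and $t\in\T^1$, let $g(z,t)$ be the least maximizer of $z+q(t)$. For fixed $t$, this is IC in $z$ and onto. For fixed $z$, it belongs to $\IC(\calS^1)$, and so to $\IC(\T^1)$. Hence $g$ is IC and maximizes some score $\alpha_1z+\alpha_2t+\gamma$.

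If $\alpha_1=0$, then all outcomes tie in $t+\gamma$ for every $t\in\T^1$, which is impossible. So $\alpha_1>0$. For all $z$, the vectors $z+q(t)$ and $z+(\alpha_2t+\gamma)/\alpha_1$ have a common maximizer. Taking all but two coordinates of $z$ very negative shows that $q(t)=(\alpha_2t+\gamma)/\alpha_1$.

Finally, if $\alpha_2=0$, then all types of $\calS^1$ coincide, and every outcome function is IC on $\calS^1$. By \eqref{eq:wmon}, this is false on $\T^1$. So $\lambda=\alpha_2/\alpha_1$ is positive. \qed

\section{Summary}\label{sec:summary}

For the random type spaces studied here, Roberts' Theorem is governed by the spacing of the one-dimensional differences $t_{ab}$, which is much finer than the spacing of the types. This gives the rate $\exp(\Theta(\sqrt{\log r}))/r$ for samples of size $r$, and places the threshold for the exact theorem at growth $R\exp(\Theta(\sqrt{\log R}))$.

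Three questions remain open. First, we have not found the constant in the exponent, and Theorem \ref{thm:infinite} does not cover $\beta=1$ with $\frac12<\tau<2$. In the finite case our bound on the number of chains reaches $r$ at the constant $\sqrt{2\log2}$, which suggests this value, but we have no proof. Second, the margin $L$ comes from a compactness argument, and explicit bounds would be needed to let $n$ and $m$ grow with $r$. Third, our upper bounds only ask the type spaces to meet certain families of sets. It would be interesting to construct such type spaces deterministically.

\end{document}
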